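# TIGHT CONVERGENCE AND SHARPER GENERALIZATION ANALYSIS FOR ONLINE KNOWLEDGE DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online knowledge distillation, networked models are trained on local labels and on one another's changing predictions. Existing finite-round stationarity bounds have an error floor that survives small stepsizes and long training. We determine how much of this floor is real. Under exactly the assumptions of Anonymous (2027), we prove a bound for each node whose network average is never larger than theirs. It removes gradient noise from the floor, which improves the dependence on the distillation weight from linear to quadratic. It also removes a factor that can be as large as the number of nodes. The new bound is tight in two senses. When nodes share their training parameters, it matches a finite-round lower bound up to a universal constant. For small stepsizes and a sufficiently large smoothness constant, it gives the exact worst-case floor of every node in every network. We also strengthen the accompanying generalization bound, removing an additive constant that makes it vacuous whenever distillation receives at least half of the weight.

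## 1 INTRODUCTION

Knowledge distillation trains a model to imitate the predictions of another (Hinton et al., 2015). Its online form has no pretrained teacher: several models are trained together and supply targets to one another (Anil et al., 2018; Zhang et al., 2018). Only predictions are exchanged, so the models need not share an architecture.

Since the targets move, progress on one round's objective can be undone in the next. Existing analyses pay for this with a term that does not vanish, and leave open whether that term belongs to the algorithm or to the proof. We answer this question with matching upper and lower bounds.

**Overview of online distillation.** We use the setting of Anonymous (2027). There are $N$ nodes and $M$ classes. Node $i$ holds a labeled set $\hat{\mathcal D}_i$ of size $n_i$ and a model $h_{i,\theta}$, $\theta\in\mathbb R^{d_i}$, with values in the probability simplex. All nodes see an unlabeled reference set $\hat{\mathcal D}^{\rm re}$ of size $n_{\rm re}$. Given a row-stochastic matrix $W=(w_{ij})$, trade-off factors $\rho_i\in[0,1]$ and $q_i:=1-\rho_i$, the objective of node $i$ in round $t$ is

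$$f_i^t(\theta):=\frac{\rho_i}{n_i}\sum_{(x,y)\in\hat{\mathcal D}_i}\ell(h_{i,\theta}(x),y)+\frac{q_i}{n_{\rm re}}\sum_{x\in\hat{\mathcal D}^{\rm re}}d\Big(h_{i,\theta}(x),\sum_jw_{ij}h_{j,\theta_j^t}(x)\Big),\tag{1}$$

where $\ell$ and $d$ are nonnegative losses. Starting from $\theta_i^{t,0}=\theta_i^t$, the node takes $K_i$ steps of stochastic gradient descent (SGD),

$$\theta_i^{t,k+1}=\theta_i^{t,k}-\eta_i\big(\nabla f_i^t(\theta_i^{t,k})+\xi_{i,t,k}\big),\qquad 0\le k<K_i,$$

and sets $\theta_i^{t+1}=\theta_i^{t,K_i}$. Training lasts $T$ rounds. We analyze this procedure without modifying it.

**Existing convergence analysis.** Tan et al. (2022) control the moving targets with a uniform gradient bound, and Abourayya et al. (2025) with a uniform drift bound. The main convergence theorem of Anonymous (2027) needs neither. With shared training parameters, its bound is always at least

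$$\chi^2g^2+\frac{\chi g\sigma}{\sqrt K},\qquad g:=qL_dL_h,\qquad \chi^2:=\frac1N\sum_j\Big(\sum_iw_{ij}\Big)^2\in[1,N].\tag{2}$$

Here $\sigma$ is the noise level, and $L_d,L_h$ are Lipschitz constants of the distillation loss and the models. A similar noise term appears in nonconvex performative prediction, where it has been removed by changing the algorithm (Li & Wai, 2024; Xie et al., 2026). Appendix A gives more details.

**Existing generalization analysis.** Anonymous (2027) also bound the test risk of each trained model. The risk lies in $[0,1]$, while the bound exceeds $(1-\rho)/\rho$ for all sample sizes. It therefore carries no information when $\rho\le1/2$.

**Our contributions.**

- We prove a finite-round bound for each node under unchanged assumptions (Theorem 1). It implies the previous bound for all parameter values (Theorem 3) and reduces the floor (2) to $g^2$.
- We determine the finite-round worst case up to a universal constant (Theorem 4). We also identify the exact worst-case floor of each node as the solution of a fixed-point equation on the network (Theorem 5).
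- We prove a family of generalization bounds without the additive constant (Theorem 6). One member of the family already implies the previous bound (Corollary 1).

## 2 Convergence Analysis

We first state the new bound, then compare it with that of Anonymous (2027), and finally show that it is tight.

### 2.1 Convergence Bound

Expectations are taken over the training randomness with the datasets held fixed. The following are Assumptions 1–6 of Anonymous (2027).

**Assumption 1.** *Every $f_i^t$ has an $L$-Lipschitz gradient on $\mathbb R^{d_i}$.*

**Assumption 2.** *Conditionally on the history before round $t$ and on node $i$'s earlier steps in that round, $\xi_{i,t,k}$ has mean zero and second moment at most $\sigma^2+C\|\nabla f_i^t(\theta_i^{t,k})\|^2$.*

**Assumption 3.** *Every $f_i^t$ is bounded below by $f_{\inf}$.*

**Assumption 4.** *$|d(v,u)-d(v,u')|\le L_d\|u-u'\|$ for all predictions $v$ and ensemble labels $u,u'$.*

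**Assumption 5.** *$\theta\mapsto h_{i,\theta}(x)$ is $L_h$-Lipschitz for all $i$ and $x$.*

**Assumption 6.** *$\eta_i>0$ and $c_i:=1-L(1+C)\eta_i/2>0$ for all $i$.*

We measure stationarity at the start of each round:

$$S_i:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f_i^t(\theta_i^t)\|^2,\qquad \bar S:=\frac1N\sum_iS_i.$$

Let $\Delta_i:=\mathbb Ef_i^0(\theta_i^0)-f_{\inf}<\infty$, and define

$$\tau_i:=K_i\eta_i,\qquad a_i:=\frac1{c_i}\Big(\frac{\Delta_i}{\tau_iT}+\frac{L\eta_i\sigma^2}2\Big),\qquad G_{ij}:=q_iL_dL_h\,w_{ij}\frac{\tau_j}{\tau_i}.$$

Thus $a_i$ is the usual SGD error, and $G_{ij}$ is the influence of teacher $j$ on student $i$, adjusted for their relative speed. For an integer $m\ge1$ and $s\in\mathbb R_+^N$, put

$$D_i(s):=\min\Big\{\frac{\sqrt2\,q_iL_d}{m\tau_i},\ \sum_jG_{ij}\Big(\sqrt{s_j}+\sqrt{\frac{\sigma^2+Cs_j}{mK_j}}\Big)\Big\},$$

$$\Lambda_i(s):=a_i+\frac{D_i(s)+2\sqrt{L(m-1)\tau_i\,D_i(s)\,s_i}}{c_i}.$$

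Let $Q^{(m)}$ be the componentwise largest solution of $s=\Lambda(s)$, which exists by Lemma 4. Finally, let

$$\Psi_i(R):=\min_{J\in\{1,\dots,K_i\}}\Big[\alpha_{i,J}\sqrt{\frac{K_iR}J}+\beta_{i,J}\sqrt{\frac{CK_iR}J+\frac{\sigma^2}2}\Big]^2,$$

where $\alpha_{i,J}:=1+L\eta_i\sqrt{(J-1)(2J-1)/6}$ and $\beta_{i,J}:=L\eta_i(J-1)/\sqrt J$.

**Theorem 1.** *Under Assumptions 1–6, $S_i\le\Psi_i\big(Q_i^{(m)}\big)$ for every node $i$ and every integer $m\ge1$.*

The proof is in Appendix B.2, and Section 2.3 gives explicit forms. For comparison, we restate the previous result in our notation. Let

$$\bar a:=\frac1N\sum_ia_i,\quad \Gamma_j:=\sum_i\frac{G_{ij}}{c_i},\quad B:=\Big(\frac1N\sum_j\Gamma_j^2\Big)^{1/2},\quad \tilde B:=\Big(\frac1N\sum_j\frac{\Gamma_j^2}{K_j}\Big)^{1/2}.$$

Let $r_{\boldsymbol K}$ be the largest root of $r^2=(B+\tilde B\sqrt C)r+\bar a+\tilde B\sigma$. With $\alpha_*:=\max_i\alpha_{i,K_i}$ and $\beta_*:=\max_i\beta_{i,K_i}$, set

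$$\Phi_{\boldsymbol K}(R):=\min\Big\{R\max_iK_i,\ \Big[\alpha_*\sqrt R+\Big(C\beta_*^2R+\frac{\sigma^2}{2N}\sum_i\beta_{i,K_i}^2\Big)^{1/2}\Big]^2\Big\}.$$

**Theorem 2** (Anonymous, 2027, Theorem 1)**.** *Under Assumptions 1–6, $\bar S\le\Phi_{\boldsymbol K}(Q)$, where $Q:=\bar a+Br_{\boldsymbol K}+\tilde B\sqrt{\sigma^2+Cr_{\boldsymbol K}^2}$.*

**Interpretation.** Theorem 2 pays for the teachers' displacement in every round, although the noisy parts of successive displacements largely cancel. We instead measure progress against an objective that is held fixed for $m$ rounds. This divides the noise contribution by $\sqrt m$. The cost is a mismatch between the fixed and current gradients, which gives the square-root term in $\Lambda_i$. Smoothness in $\theta$ is enough to control this mismatch, so no assumption on mixed derivatives is needed. The integer $m$ appears only in the analysis.

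### 2.2 Comparing Theorem 1 against Theorem 2

No restriction on the parameters is needed for the new bound to be at least as strong.

**Theorem 3.** *Under Assumptions 1–6, $\frac1N\sum_i\Psi_i\big(Q_i^{(1)}\big)\le\Phi_{\boldsymbol K}(Q)$.*

The proof is in Appendix B.2. With shared training parameters and $L(1+C)\eta\le1$, there are three separate gains, each of which can be arbitrarily large.

1. Choosing $m>1$ removes the term $\chi g\sigma/\sqrt K$ from (2). This term dominates when distillation is weak or noise is large, particularly for $K=1$, the value used in the experiments of Anonymous (2027).
2. Keeping one inequality per node removes the factor $\chi^2$.
3. Optimizing over $J$ reduces the cost of local steps from order $\min\{K,(1+L\tau)^2\}$ to order $1+L\tau$.

### 2.3 Tightness of Theorem 1

A *problem* is a choice of datasets, models, losses, initial points and gradient noise that satisfies Assumptions 1–5 with the given constants and has $\Delta_i\le\Delta$ for all $i$.

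**Theorem 4** (Finite-round worst case)**.** *Suppose all nodes share $\rho\in(0,1)$, $K$ and $\eta$, with $L(1+C)\eta\le1$. Write $q=1-\rho$, $\tau=K\eta$, $g=qL_dL_h$, and*

$$\mathcal E:=(1+L\tau)\Big(\frac{\Delta}{\tau T}+L\eta\sigma^2\Big)+\min\big\{(1+L\tau)g^2,\ qL_dL\big\}.$$

*There are universal constants $C_1,C_2>0$ for which the following hold.*

*(a) For every $W$ and every problem, $\max_iS_i\le C_1\mathcal E$.*

*(b) If $T\ge2$, $L\tau T\ge1$ and $\Delta\ge qL_d$, then some problem on a directed cycle of four nodes has $\bar S\ge C_2\mathcal E$. It uses the cross-entropy loss $\ell$ and the squared loss $d(v,u)=\frac{L_d}4\|v-u\|^2$.*

The proof is in Appendix B.3. In particular, for fixed $K$ and $\eta\propto T^{-1/2}$, every node has $S_i=O(T^{-1/2}+g^2)$.

For small stepsizes we can also identify the constant, without requiring shared parameters. Let $\nu\in\mathbb R_+^N$ be the componentwise largest solution of

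$$\nu_i=\sum_jG_{ij}\sqrt{\nu_j},\qquad i=1,\dots,N.\tag{3}$$

**Theorem 5** (Exact floor)**.** *Fix $W$, $(\rho_i,K_i)_i$, $L_d$, $L_h$, $\sigma$, $C$, $\Delta>0$ and numbers $\bar\eta_i>0$. Use the stepsizes $\eta_i=\varepsilon\bar\eta_i$, so that $\nu$ does not depend on $\varepsilon$. Let $S_i^{\sup}$ be the supremum of $S_i$ over all problems. As $\varepsilon\to0$ and $\varepsilon T\to\infty$:*

*(a) For every $L$, $\limsup S_i^{\sup}\le\nu_i$.*

*(b) There is $L_0$, independent of $\varepsilon$ and $T$, such that $\lim S_i^{\sup}=\nu_i$ whenever $L\ge L_0$. One family of noiseless problems attains the limit at all nodes simultaneously. If every $w_{ii}<1$, its distillation loss can be chosen so that $d(v,u)=0$ exactly when $v=u$.*

*Moreover, $\nu_i>0$ if and only if a directed cycle, possibly a self-loop, is reachable from $i$ in the graph with edges $\{j\to k:G_{jk}>0\}$.*

The proof is in Appendix B.4. The floor $\nu$ does not involve $\sigma$ or $C$. We give three examples.

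- With common $\rho$ and $\tau$, we have $\nu_i=g^2$ for every $W$.
- If two nodes with common $\rho$ teach only each other and $\tau_1=k\tau_2$, then $\nu=g^2(k^{-2/3},k^{2/3})$.
- If one node has $\rho_1=1$ and all others learn from it, with common $\rho$ and $\tau$, then $\nu=0$. Theorem 2 never gives less than $(N-1)^2g^2/N$ in this case.

## 3 Generalization Analysis

We now combine the nodewise convergence bound with a new comparison between each student and its direct and indirect teachers.

### 3.1 Generalization Bound

We keep the statistical setting of Anonymous (2027), with a common $\rho\in(0,1)$. The datasets are independent and consist of i.i.d. samples. Their input distributions $\mathcal P_X^{(i)}$ and $\mathcal P_X^{\rm re}$ may differ, but the conditional label distribution $p^*(x)$ is shared. With TV denoting total variation distance, define

$$R_i(\theta):=\mathbb E_{X\sim\mathcal P_X^{(i)}}{\rm TV}(p^*(X),h_{i,\theta}(X)),\quad A_{ij}:={\rm TV}(\mathcal P_X^{(i)},\mathcal P_X^{(j)}),\quad b_i:={\rm TV}(\mathcal P_X^{(i)},\mathcal P_X^{\rm re}).$$

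The supervised loss is $\ell(v,y)=-\log v_y$. The distillation loss satisfies ${\rm TV}(v,u)^2\le\kappa\,d(v,u)$. This holds with $\kappa=1/2$ for the KL divergence, by Pinsker's inequality, and with $\kappa=M/4$ for the squared Euclidean distance.

The outputs $\hat\theta_i:=\theta_i^{\hat t}$ lie in fixed parameter sets $\Theta_i$. The round $\hat t$ is either uniformly random or, as in Anonymous (2027), a minimizer of $\sum_i\mathbb E\|\nabla f_i^t(\theta_i^t)\|^2$. The next condition combines their Assumptions 9 and 10.

**Assumption 7.** *For each $i$ there are $\mu_i>0$ and $\epsilon_i\ge0$ such that $f_i^{\hat t}(\hat\theta_i)-\inf_{\Theta_i}f_i^{\hat t}\le\|\nabla f_i^{\hat t}(\hat\theta_i)\|^2/(2\mu_i)$ and $\mathbb E\inf_{\Theta_i}f_i^{\hat t}\le\epsilon_i$.*

Put $\hat s_j:=\mathbb E\|\nabla f_j^{\hat t}(\hat\theta_j)\|^2$ and $\mathcal L_j:=\epsilon_j+\hat s_j/(2\mu_j)$. Both output rules give $\sum_j\hat s_j\le N\bar S$. The uniform rule also gives $\hat s_j=S_j\le\Psi_j(Q_j^{(m)})$.

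Consider a walk that stops at node $j$ with probability $p_j$ and otherwise moves according to $W$. Fix, independently of the data, any $P={\rm diag}(p_j)$ for which the walk stops almost surely from every starting node. Define the nonnegative matrices

$$Z:=(I-(I-P)W)^{-1},\qquad U:=ZP,\qquad V:=Z(I-P).$$

Then $U_{ij}$ is the probability that the walk from $i$ stops at $j$. Write $u_i:=1-U_{ii}$ and

$$\Omega_{ij}:=\max_{0\le y\le\mathcal L_j/q}\Big\{U_{ij}\frac{\mathcal L_j-qy}\rho+V_{ij}\sqrt{\kappa y}\Big\}\le U_{ij}\frac{\mathcal L_j}\rho+V_{ij}\sqrt{\frac{\kappa\mathcal L_j}q}.$$

Let $\Re_j$ be the expected Rademacher complexity of the functions $(x,y)\mapsto[h_{j,\theta}(x)]_y$, $\theta\in\Theta_j$, on $n_j$ local samples. Let $\Re_i^{\rm re}$ be that of the functions

$$\varphi_i(x):={\rm TV}\Big(h_{i,\theta_i}(x),\sum_jU_{ij}h_{j,\theta_j}(x)\Big),\qquad(\theta_j)_j\in\prod_j\Theta_j,$$

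on $n_{\rm re}$ reference samples.

**Theorem 6.** *Under Assumptions 1–7, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over the datasets, every node satisfies*

$$\begin{aligned}\mathbb ER_i(\hat\theta_i)\le{}&\sum_j\big(\Omega_{ij}+2U_{ij}\Re_j\big)+\min\{u_i,2\Re_i^{\rm re}\}+u_ib_i+\sum_jU_{ij}A_{ij}\\&+\Big[\frac{\log(N/\delta)}2\Big(\sum_j\frac{U_{ij}^2}{n_j}+\frac{u_i^2}{n_{\rm re}}\Big)\Big]^{1/2}.\end{aligned}\tag{4}$$

The proof is in Appendix B.5.

**No additive constant.** For every fixed $\rho$, the bound tends to zero with the losses $\mathcal L_j$, the complexities, the sampling errors and the distribution discrepancies.

**Distribution shift.** The discrepancies involve only the starting and stopping nodes. They do not accumulate along the walk.

**The role of $P$.** The choice $P=I$ gives a local bound with no discrepancy terms. The choice $p_i=0$ removes $n_i$ and $\Re_i$, so a node with few labels can inherit the guarantees of its teachers.

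### 3.2 Comparing Theorem 6 against the Existing Bound

Let $Z_\rho:=(I-qW)^{-1}$ and $Y:=(I-q^2W^2)^{-1}$. Theorem 5 of Anonymous (2027) bounds $\mathbb ER_i(\hat\theta_i)$, with the same probability, by

$$[Z_\rho(\epsilon+2\rho\Re)]_i+[Y(B^{\rm s}+B^{\rm d})]_i+\frac{q+r}\rho+\frac{N\Phi_{\boldsymbol K}(Q)}2\max_j\frac{[Z_\rho]_{ij}}{\mu_j},\tag{5}$$

where

$$B_i^{\rm s}:=\Big[\frac{\log(N/\delta)}2\Big(\sum_j\frac{\rho^2[I+qW]_{ij}^2}{n_j}+\frac{q^2(1+q)^2}{n_{\rm re}}\Big)\Big]^{1/2},$$

$$B_i^{\rm d}:=q\sum_jw_{ij}[2(1+q)A_{ij}+b_j]+q^2\sum_{j,k}w_{ij}w_{jk}[2A_{ik}+b_k].$$

Here $r=q/8$ for the KL divergence and $r=qM/4$ for the squared distance. These are the values derived in the proof of their Lemma 15, whose statement interchanges the two cases.

**Corollary 1.** *For $P=\rho I$, the right-hand side of (4) is at most (5) at every node.*

## 4 Conclusion

We have determined the worst-case stationarity of online distillation under smoothness and Lipschitz assumptions. For small stepsizes, gradient noise does not contribute to the floor. What remains comes from cycles of teaching and is given by (3). The nodewise bound also leads to a test-risk guarantee with no additive constant. Our lower bounds concern this training procedure over the whole assumption class, so particular losses or networks may behave better. We do not claim that the generalization bound is optimal.

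## A Related works

### A.1 Convergence Analysis for Online Distillation

The closest work is Anonymous (2027). We take from it the setting, the drift estimate (6) and the argument of Lemma 3. Bistritz et al. (2020) prove asymptotic stationarity for a different protocol with auxiliary consensus variables. Fang et al. (2026) study asynchronous pairwise distillation in function space, under kernel and alignment assumptions, and obtain floors due to capacity and heterogeneity.

Analyzing SGD in blocks of about $1/(L\eta)$ steps is related to the restarted virtual iterates of Koloskova et al. (2023). We restart the objective used to measure progress. Lemma 1 is Landau's classical interpolation inequality, and Lemma 4 is the Knaster–Tarski argument. Our rotating examples are variants of classical cyclic pursuit. Giving each noise vector its own coordinate follows Drori & Shamir (2020).

### A.2 Convergence Analysis for Performative Prediction

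Li & Wai (2024) study SGD on a smooth objective $J(\cdot\,;\theta^t)$ satisfying $|J(\theta;\theta')-J(\theta;\theta'')|\le g\|\theta'-\theta''\|$. They use the current objective as a Lyapunov function and obtain a floor of order $g\sigma+(1+C)g^2$. They remove its noise term by deploying new models increasingly rarely. Xie et al. (2026) remove it by variance reduction on a finite population.

Our upper bound uses Assumptions 4 and 5 only through (6). Take $N=K=1$ and omit the first entry of the minimum in (6) and in $D_i$. Inequality (10) then gives $O(\Delta/(\eta T)+L\eta\sigma^2+g^2)$ in the setting of Li & Wai (2024), for plain SGD with deployment after every step.

### A.3 Generalization Analysis for Distillation

Weighted concentration over several data sources appears in Konstantinov & Lampert (2019) and Anonymous (2027). Controlling a distillation distance by Rademacher complexity is close to Hsu et al. (2021). Theorem 6 applies these tools once, to the ensemble defined by the stopped walk.

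## B Mathematical Details

### B.1 Lemmas and Proofs for Convergence Analysis

We write $\preceq$ for componentwise inequality, and set

$$\nabla_{i,t,k}:=\nabla f_i^t(\theta_i^{t,k}),\qquad s_i:=\frac1{TK_i}\sum_{t<T}\sum_{k<K_i}\mathbb E\|\nabla_{i,t,k}\|^2,\qquad \delta_i(u,t):=\sup_\theta|f_i^t(\theta)-f_i^u(\theta)|.$$

The simplex has diameter $\sqrt2$, so Assumptions 4 and 5 give

$$\delta_i(u,t)\le q_iL_d\min\Big\{\sqrt2,\ L_h\sum_jw_{ij}\|\theta_j^t-\theta_j^u\|\Big\}.\tag{6}$$

All expectations below are finite. This follows by induction over the steps from smoothness, Assumption 2, (6) and the standard inequality $\|\nabla f_i^t\|^2\le2L(f_i^t-f_{\inf})$.

**Lemma 1.** *$\|\nabla f_i^t(\theta)-\nabla f_i^u(\theta)\|\le2\sqrt{L\delta_i(u,t)}$ for every $\theta$.*

*Proof.* The function $\phi=f_i^t-f_i^u$ is $2L$-smooth and satisfies $|\phi|\le\delta_i(u,t)$. For a unit vector $v$ and $y>0$, expanding $\phi(\theta\pm yv)$ gives

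$$2y\langle\nabla\phi(\theta),v\rangle\le\phi(\theta+yv)-\phi(\theta-yv)+2Ly^2\le2\delta_i(u,t)+2Ly^2.$$

Divide by $2y$ and take the infimum over $y$. □

**Lemma 2.** *Let $\mathcal I$ be a deterministic family of at most $nT/m$ intervals of rounds $[u,t)\subseteq[0,T)$, with each round belonging to at most $n$ of them. Then*

$$\sum_{[u,t)\in\mathcal I}\mathbb E\delta_i(u,t)\le nT\tau_iD_i(s).$$

*Proof.* The bound by the first entry of $D_i$ follows directly from (6). For the second, write

$$\theta_j^t-\theta_j^u=-\eta_j\sum_{l=u}^{t-1}\sum_{k<K_j}(\nabla_{j,l,k}+\xi_{j,l,k}).$$

Summed over $\mathcal I$, the expected norms of the gradient sums are at most $n\sum_{l,k}\mathbb E\|\nabla_{j,l,k}\|\le nTK_j\sqrt{s_j}$.

By Assumption 2, the noise vectors of node $j$ are martingale differences, both within and across rounds. The second moments of the noise sums therefore total at most $nTK_j(\sigma^2+Cs_j)$. By Cauchy–Schwarz over $\mathcal I$, their expected norms total at most $nT\sqrt{K_j(\sigma^2+Cs_j)/m}$. Hence

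$$\sum_{[u,t)\in\mathcal I}\mathbb E\|\theta_j^t-\theta_j^u\|\le nT\tau_j\Big(\sqrt{s_j}+\sqrt{\frac{\sigma^2+Cs_j}{mK_j}}\Big).$$

Multiply by $q_iL_dL_hw_{ij}$, sum over $j$, and use (6). □

**Lemma 3.** *$S_i\le\Psi_i(s_i)$.*

*Proof.* We apply the argument of Anonymous (2027, Lemma 6) to the first $J$ steps of each round. Let $y_k:=\frac1T\sum_t\mathbb E\|\nabla_{i,t,k}\|^2$ and $\bar y:=\frac1J\sum_{k<J}y_k\le K_is_i/J$. Smoothness gives $\|\nabla_{i,t,0}\|\le\|\nabla_{i,t,k}\|+L\|\theta_i^{t,k}-\theta_i^t\|$. Minkowski's inequality and orthogonality of the noise then give

$$\sqrt{S_i}\le\sqrt{y_k}+L\eta_i\sum_{l<k}\sqrt{y_l}+L\eta_i\Big(k\sigma^2+C\sum_{l<k}y_l\Big)^{1/2}.$$

Average over $0\le k<J$. By Cauchy–Schwarz, the first term averages to at most $\sqrt{\bar y}$, and

$$\frac1J\sum_{l<J}(J-1-l)\sqrt{y_l}\le\sqrt{\frac{(J-1)(2J-1)}6}\sqrt{\bar y}.$$

The last term vanishes for $k=0$. By concavity over $k=1,\dots,J-1$, its average is at most

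$$L\eta_i\frac{J-1}J\sqrt{\frac{J\sigma^2}2+CJ\bar y}=\beta_{i,J}\sqrt{\frac{\sigma^2}2+C\bar y}.$$

Combine these bounds and minimize over $J$. □

**Lemma 4.** *Let $\mathcal M$ be either $\Lambda$ or the map $x\mapsto G\sqrt x$, with the root taken componentwise. The set $\{x\in\mathbb R_+^N:x\preceq\mathcal M(x)\}$ has a largest element, and this element is a fixed point of $\mathcal M$.*

*Proof.* Both maps are monotone and of order $O(1+\|x\|_\infty^{1/2})$. The set therefore is bounded, and it contains $0$. Let $x^*$ be its componentwise supremum. Every $x$ in the set satisfies $x\preceq\mathcal M(x)\preceq\mathcal M(x^*)$, so $x^*\preceq\mathcal M(x^*)$. By monotonicity $\mathcal M(x^*)$ also belongs to the set, which forces $\mathcal M(x^*)=x^*$. □

### B.2 Proof of Convergence Theorems

#### B.2.1 Proof of Theorem 1

Split the rounds into consecutive blocks of length $m$, the last possibly shorter. Let $t^-:=m\lfloor t/m\rfloor$ be the first round of the block containing $t$. The function $f_i^{t^-}$ is determined by the history before round $t$. Let $\mathbb E_{t,k}$ denote the conditional expectation in Assumption 2. Smoothness gives

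$$\mathbb E_{t,k}f_i^{t^-}(\theta_i^{t,k+1})\le f_i^{t^-}(\theta_i^{t,k})-\eta_i\langle\nabla f_i^{t^-}(\theta_i^{t,k}),\nabla_{i,t,k}\rangle+\frac{L\eta_i^2}2\big(\sigma^2+(1+C)\|\nabla_{i,t,k}\|^2\big).$$

By Lemma 1, the inner product is at least $\|\nabla_{i,t,k}\|^2-2\sqrt{L\delta_i(t^-,t)}\,\|\nabla_{i,t,k}\|$. Hence

$$\begin{aligned}c_i\eta_i\mathbb E\|\nabla_{i,t,k}\|^2\le{}&\mathbb E\big[f_i^{t^-}(\theta_i^{t,k})-f_i^{t^-}(\theta_i^{t,k+1})\big]+\frac{L\eta_i^2\sigma^2}2\\&+2\eta_i\mathbb E\Big[\sqrt{L\delta_i(t^-,t)}\,\|\nabla_{i,t,k}\|\Big].\end{aligned}\tag{7}$$

We sum (7) over $t$ and $k$. The differences telescope within each block. Passing from the block starting at $u$ to the next block costs at most $\delta_i(u,u+m)$. Lemma 2 with $n=1$, applied to all blocks except the last, shows that the differences total at most $\Delta_i+T\tau_iD_i(s)$.

There are $T-\lceil T/m\rceil\le(m-1)T/m$ nonempty intervals $[t^-,t)$ with $t<T$, and each round lies in at most $m-1$ of them. Lemma 2 with $n=m-1$ gives

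$$\sum_{t<T}\mathbb E\delta_i(t^-,t)\le(m-1)T\tau_iD_i(s).$$

By Cauchy–Schwarz, the last terms of (7) total at most

$$2\eta_i\sqrt{LK_i(m-1)T\tau_iD_i(s)}\sqrt{TK_is_i}=2T\tau_i\sqrt{L(m-1)\tau_iD_i(s)s_i}.$$

The left-hand sides total $c_iT\tau_is_i$. Dividing by $c_iT\tau_i$ yields

$$s\preceq\Lambda(s).\tag{8}$$

Lemma 4 gives $s\preceq Q^{(m)}$. Since $\Psi_i$ is increasing, Lemma 3 completes the proof. □

#### B.2.2 Proof of Theorem 3

Write $x=Q^{(1)}$ and $\bar x=\frac1N\sum_ix_i$. Average the equations $x_i=\Lambda_i(x)$ and apply Cauchy–Schwarz over $j$:

$$\bar x\le\bar a+\frac1N\sum_j\Gamma_j\Big(\sqrt{x_j}+\sqrt{\frac{\sigma^2+Cx_j}{K_j}}\Big)\le\bar a+B\sqrt{\bar x}+\tilde B\sqrt{\sigma^2+C\bar x}.$$

Since $\sqrt{\sigma^2+C\bar x}\le\sigma+\sqrt{C\bar x}$, we obtain $\sqrt{\bar x}\le r_{\boldsymbol K}$. Substituting back gives $\bar x\le Q$.

Taking $J=1$ at every node bounds $\frac1N\sum_i\Psi_i(x_i)$ by $\bar x\max_iK_i$. Taking $J=K_i$ and applying Minkowski's inequality over $i$ bounds it by the second entry of $\Phi_{\boldsymbol K}(\bar x)$. It is therefore at most $\Phi_{\boldsymbol K}(\bar x)\le\Phi_{\boldsymbol K}(Q)$. □

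### B.3 Proof of Theorem 4

#### B.3.1 Upper Bound

Let $a:=\Delta/(\tau T)+L\eta\sigma^2$. The stepsize condition gives $c_i\ge1/2$, $a_i\le2a$ and $CL\eta\le1$. Choose $m=\lceil1/(L\tau)\rceil$, so that

$$L(m-1)\tau\le1,\qquad\frac1{mK}\le L\eta,\qquad m\tau\ge\frac{1+L\tau}{2L}.$$

Let $x$ be any vector with $x\preceq\Lambda(x)$, such as $s$ or $Q^{(m)}$. Let $z^2=x_i$ be its largest entry and put $D=D_i(x)$. Since $\sum_jG_{ij}=g$,

$$D\le g(2z+\sqrt a)\qquad\text{and}\qquad D\le\frac{3qL_dL}{1+L\tau}.\tag{9}$$

Moreover, $z^2\le2a+2D+4z\sqrt D\le2a+10D+z^2/2$, so $z^2\le4a+20D$. We have $40gz\le z^2/2+800g^2$ and $20g\sqrt a\le a+100g^2$. The two bounds in (9) thus give, respectively,

$$z^2\le10a+1800g^2\qquad\text{and}\qquad z^2\le4a+\frac{60qL_dL}{1+L\tau}.\tag{10}$$

Now choose $J=\min\{K,\lfloor1/(L\eta)\rfloor\}$. Then $\alpha_{j,J}\le2$, $\beta_{j,J}^2\le L\eta$ and $K/J\le2(1+L\tau)$ for every node $j$. Consequently,

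$$\Psi_j(z^2)\le\frac{10Kz^2}J+L\eta\sigma^2\le20(1+L\tau)z^2+a.$$

Together with (10) and Theorem 1, this proves (a). □

#### B.3.2 Lower Bound

The quantity $\mathcal E$ is the sum of a gap term, a noise term and a floor term. It suffices to attain each one, up to a universal factor, with a separate problem.

**Common construction.** Take $M=4$, one private input with label $1$, and a different reference input. Let $\bar v:=(1/4,\dots,1/4)$, and let $\mathbf n_1,\mathbf n_2,\mathbf n_3$ be orthonormal vectors orthogonal to $\bar v$. Put

$$\mathbf e(\psi):=\mathbf n_1\cos\psi+\mathbf n_2\sin\psi.$$

Adding to $\bar v$ any vector of norm at most $1/4$ in the span of the $\mathbf n_l$ gives a point of the simplex. We use four nodes with $w_{i,i+1}=1$, indices modulo $4$.

Any $L$-smooth $F$ with minimum $0$ can serve as the supervised term. Indeed, let the prediction on the private input be $(\pi_\theta,1-\pi_\theta,0,0)$, where $\pi_\theta=\kappa_0\exp(-F(\theta)/\rho)$ and $0<\kappa_0<1$. Then $\rho\ell=F+f_{\inf}$ with $f_{\inf}=\rho\log(1/\kappa_0)$. Since $\|\nabla F\|^2\le2LF$, we have $\|\nabla\pi_\theta\|\le\kappa_0\sqrt{L/\rho}$. Assumption 5 therefore holds on this input for small $\kappa_0$.

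For the gap and noise terms, all models predict $\bar v$ on the reference input, so every node runs SGD on $F$. The noise, when present, is specified directly and satisfies Assumption 2.

**Gap and noise terms for $L\tau\le1$.** Take $F(\theta)=\mu\theta^2/2$ with $\mu=1/(2\tau T)\le L$, no noise, and $F(\theta^0)=\Delta$. For $t<T$, Bernoulli's inequality gives

$$|F'(\theta^t)|^2=2\mu\Delta(1-\eta\mu)^{2Kt}\ge\frac\Delta{4\tau T}.$$

Next take $F(\theta)=L\theta^2/2$, $\theta^0=0$ and independent symmetric noise $\pm\sigma$. For $t\ge T/2$, the condition $L\tau T\ge1$ gives

$$\mathbb E|F'(\theta^t)|^2=\frac{L\eta\sigma^2}{2-L\eta}\big(1-(1-L\eta)^{2Kt}\big)\ge\frac{L\eta\sigma^2}4.$$

At least a third of the rounds satisfy $t\ge T/2$.

**Gap and noise terms for $L\tau>1$.** For $y>0$, the function $F_y(x):=(Ly^2/\pi^2)(1-\cos(\pi x/y))$ is $L$-smooth, and $|F_y'(\pm y/2)|=Ly/\pi$. Its gradient step is odd and continuous, and fixes $0$ and $y$. By the intermediate value theorem, for each $n\ge0$ some $x_n\in[0,y]$ is sent to $y/2$ by $n$ gradient steps. In both examples below, $F$ is the sum of $F_y$ over the coordinates.

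For the gap term, use $T$ coordinates and no noise, and choose $2Ly^2/\pi^2=\Delta/T$. Start coordinate $t$ at $x_{tK}$. The initial gap is at most $\Delta$, and coordinate $t$ equals $y/2$ at the start of round $t$. Thus $\bar S\ge L\Delta/(2T)$.

For the noise term, assume $\sigma>0$ and take $y=\eta\sigma$. Use $TK$ coordinates, indexed by $(t,k)$ and started at zero. At step $(t,k)$, the noise is $\pm x_{K-1-k}/\eta$ in coordinate $(t,k)$, with an independent symmetric sign, and zero elsewhere. Its norm is at most $\sigma$. At the start of round $t+1$, all $K$ coordinates of round $t$ equal $\pm y/2$. Since $T\ge2$,

$$\bar S\ge\frac{KL^2\eta^2\sigma^2}{2\pi^2}=\frac{L\tau\cdot L\eta\sigma^2}{2\pi^2}.$$

**Floor term.** Use scalar parameters started at zero, and no noise. Set

$$E_0:=\frac{qL_d}{32},\qquad\lambda:=\min\Big\{L_h,\sqrt{\frac L{2E_0(1+L\tau)}}\Big\},\qquad A:=E_0\lambda.$$

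Then $(1+L\tau)A^2\ge\min\{(1+L\tau)g^2,qL_dL\}/1024$. It suffices to obtain $\bar S\ge(1+L\tau)A^2/2048$.

For a number $\gamma\in[0,1]$, let node $i$ predict $\bar v+\frac{\sqrt\gamma}4\mathbf e(\lambda\theta+i\pi/2)$ on the reference input. This satisfies Assumption 5. If all nodes begin round $t$ at the same parameter $\theta^t$, they all have the objective

$$f_i^t(\theta)=f_{\inf}+F(\theta)+\gamma E_0\big(1-\sin(\lambda(\theta-\theta^t))\big).$$

Their parameters therefore agree in every round. The last term is $L/2$-smooth. If $L\tau\le1$, take $F=0$ and $\gamma=1$. The initial gap is $E_0\le\Delta$ and $\bar S=A^2$, as required.

If $L\tau>1$, set $p:=\tau A/4$ and $H:=A\sqrt{L\tau}/16$. Define $F$, with minimum zero, by

$$F'(\theta)=\frac A{32}-\Big(H-\frac L2\,{\rm dist}(\theta,p\mathbb Z)\Big)_+.$$

The triangular dips have width $4H/L\le p$ and area $2H^2/L=pA/32$. Hence $F$ is $p$-periodic and $L/2$-smooth, with $0\le F\le pA/32\le E_0$. Assumption 1 holds, and the initial gap is at most $2E_0\le\Delta$.

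Suppose a round begins in $p\mathbb Z$. The displacement from its starting point evolves by

$$\mathcal T_\gamma(x)=x-\eta F'(x)+\eta\gamma A\cos(\lambda x),$$

which is nondecreasing in $x$ because $L\eta\le1$.

For $\gamma=0$, this map has a fixed point in $(0,p)$, since $F'(0)<0<F'(p/2)$. Thus $\mathcal T_0^K(0)<p$. For $\gamma=1$, we have $\lambda p\le1/8$, so $\mathcal T_1(x)\ge x+\eta A/4$ on $[0,p]$. By monotonicity, $\mathcal T_1$ also maps $[p,\infty)$ into itself. Thus $\mathcal T_1^K(0)\ge p$.

By continuity, some $\gamma$ satisfies $\mathcal T_\gamma^K(0)=p$. With this choice $\theta^t=tp$ for all $t$. Since $H\ge A/16$, every round starts with derivative $A/32-H-\gamma A\le-H/2$. Therefore

$$\bar S\ge\frac{H^2}4=\frac{L\tau A^2}{1024}\ge\frac{(1+L\tau)A^2}{2048}.\qquad\square$$

### B.4 Proof of Theorem 5

**Upper bound.** Take any sequence of problems with $\varepsilon\to0$ and $\varepsilon T\to\infty$, and choose $m=\lceil\varepsilon^{-1/2}\rceil$. Then $a_i\to0$, $c_i\to1$, $m\to\infty$ and $(m-1)\tau_i\to0$.

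Using the second entry of $D_i$, we have $\Lambda_i(x)=O(1+\|x\|_\infty^{3/4})$ uniformly along the sequence. Hence the vectors $Q^{(m)}$ are bounded. Every limit point $x$ satisfies $x\preceq G\sqrt x$, so $x\preceq\nu$ by Lemma 4. Since $\alpha_{i,K_i}\to1$ and $\beta_{i,K_i}\to0$, Theorem 1 with $J=K_i$ proves (a).

**Lower bound.** We may assume $\nu\ne0$. We use the two inputs and the vectors $\bar v,\mathbf n_3,\mathbf e(\psi)$ of Appendix B.3.2. On the private input, every model predicts the correct label with probability one. The cross-entropy term is then zero, and we take $f_{\inf}=0$.

The idea is to make all reference predictions rotate in phase, at the speeds prescribed by (3). Choose distinct offsets $o_i\in[0,1/8]$. With $\bar\tau_i:=K_i\bar\eta_i$, define

$$r_i:=\varrho\,\bar\tau_i\sqrt{\nu_i},\qquad\bar r_i:=\sum_jw_{ij}r_j,\qquad r_*:=\max_ir_i,$$

where $\varrho>0$ is small enough that $r_*\le1/8$ and $3L_dr_*\le\Delta$. On the reference input, let

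$$h_{i,\theta}:=\bar v+o_i\mathbf n_3+r_i\,\mathbf e(L_h\theta/r_i),\qquad\theta\in\mathbb R,$$

omitting the last term if $r_i=0$. Assumption 5 holds. We call $L_h\theta/r_i$ the phase of node $i$.

Let $\gamma_i\in[0,1]$ be numbers to be chosen below. The circles traced by the models are disjoint. There is therefore a continuous map $\zeta$ from the simplex to the unit disc of ${\rm span}(\mathbf n_1,\mathbf n_2)$ such that

$$\zeta\big(\bar v+o_i\mathbf n_3+r_i\mathbf e(\psi)\big)=\gamma_i\,\mathbf e'(\psi)\qquad\text{whenever }r_i>0.$$

Define

$$d(v,u):=L_d\max\{r_*,\ 2r_*+\langle\zeta(v),u-\bar v\rangle\}.$$

This loss is positive and satisfies Assumption 4. If $u$ is an ensemble label, then $|\langle\zeta(v),u-\bar v\rangle|\le r_*$. The maximum then equals its second entry, and $d\le3L_dr_*\le\Delta$.

Start all parameters at zero and use exact gradients. Suppose all nodes with $r_j>0$ begin round $t$ at a common phase $\psi^t$. For a node with $r_i>0$,

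$$f_i^t(\theta)=q_iL_d\big(2r_*-\gamma_i\bar r_i\sin(L_h\theta/r_i-\psi^t)\big).$$

Equation (3) gives

$$q_iL_dL_h\frac{\bar r_i}{r_i}=\frac{\sum_jG_{ij}\sqrt{\nu_j}}{\sqrt{\nu_i}}=\sqrt{\nu_i}.$$

Hence

$$(f_i^t)'(\theta)=-\gamma_i\sqrt{\nu_i}\cos(L_h\theta/r_i-\psi^t).\tag{11}$$

Nodes with $r_i=0$ have zero gradient. Assumption 1 thus holds for $L\ge L_0:=L_h/(\varrho\min_i\bar\tau_i)$.

Let $\omega:=\varepsilon L_h/\varrho$, and take $\varepsilon$ small enough that $\omega\le1$. By (11), the phase advance $x_k$ of node $i$ within the round obeys

$$x_0=0,\qquad x_{k+1}=x_k+\frac{\gamma_i\omega}{K_i}\cos x_k.$$

Thus $0\le x_k\le\omega$ for $k\le K_i$, and $\gamma_i\omega\cos\omega\le x_{K_i}\le\gamma_i\omega$. By continuity, some $\gamma_i\in[\cos\omega,1]$ gives $x_{K_i}=\omega\cos\omega$.

With these choices, which do not depend on $t$, all phases advance by the same amount. They therefore agree at the start of every round. Now (11) gives $S_i\ge\nu_i\cos^2\omega$ for all $i$ and $T$. Letting $\varepsilon\to0$ proves the limit in (b).

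Suppose every $w_{ii}<1$. Each equation $o_i=\sum_jw_{ij}o_j$ then defines a hyperplane, and we choose the offsets outside all of them. Choose $\varrho$ so that also $3r_*\le\min_i|o_i-\sum_jw_{ij}o_j|$, and replace $d$ by $\min\{d(v,u),L_d\|v-u\|\}$. The new loss satisfies Assumption 4 and vanishes exactly on the diagonal. Every student is at distance at least $3r_*$ from its ensemble label, so the objectives are unchanged.

**Positivity.** If $\nu_i>0$, then (3) provides $j$ with $G_{ij}>0$ and $\nu_j>0$. Repeating this step reaches a cycle. Conversely, let $\mathcal C\ne\emptyset$ be the set of nodes from which a cycle is reachable, and let $g_0$ be the least positive entry of $G$. Every node in $\mathcal C$ has an edge into $\mathcal C$. Hence $x=g_0^2\mathbf 1_{\mathcal C}$ satisfies $x\preceq G\sqrt x$, and Lemma 4 gives $x\preceq\nu$. □

### B.5 Proofs for Generalization Bound

#### B.5.1 Proof of Theorem 6

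By the definitions of $Z$, $U$ and $V$,

$$I-U=Z(I-P)(I-W)=V(I-W).\tag{12}$$

In particular, $U$ is row-stochastic, and $0\le\varphi_i\le u_i$. Fix a parameter tuple and abbreviate $h_j=h_{j,\theta_j}$. Applying (12) to the predictions gives

$$\varphi_i(x)\le\sum_jV_{ij}\,{\rm TV}\Big(h_j(x),\sum_kw_{jk}h_k(x)\Big).\tag{13}$$

Let $\phi_j$ and $\hat\phi_j$ be the population and empirical means of $1-[h_j(x)]_y$ at node $j$. Since ${\rm TV}(p,v)=1-\sum_y\min\{p_y,v_y\}\le1-\sum_yp_yv_y$, we have $R_j(\theta_j)\le\phi_j$.

The triangle inequality and convexity give ${\rm TV}(p^*,h_i)\le\varphi_i+\sum_jU_{ij}{\rm TV}(p^*,h_j)$ pointwise. Changing the input distribution changes the mean of a $[0,c]$-valued function by at most $c$ times the TV distance. Therefore

$$R_i(\theta_i)\le\mathbb E_{\rm re}\varphi_i+u_ib_i+\sum_jU_{ij}(\phi_j+A_{ij}),\tag{14}$$

where $\mathbb E_{\rm re}$ is the mean under $\mathcal P_X^{\rm re}$. Let $\hat{\mathbb E}_{\rm re}$ be its empirical counterpart, and define

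$$\Xi_i:=\sup_{(\theta_j)_j}\Big\{(\mathbb E_{\rm re}-\hat{\mathbb E}_{\rm re})\varphi_i+\sum_jU_{ij}(\phi_j-\hat\phi_j)\Big\}.$$

By symmetrization and $0\le\varphi_i\le u_i$, the mean of $\Xi_i$ over the datasets is at most $\min\{u_i,2\Re_i^{\rm re}\}+2\sum_jU_{ij}\Re_j$.

Replacing one sample of node $j$ changes $\Xi_i$ by at most $U_{ij}/n_j$. Replacing one reference sample changes it by at most $u_i/n_{\rm re}$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$, no $\Xi_i$ exceeds its mean by more than the last term of (4).

On this event, apply (14) to the output tuple. Let $\hat\ell_j$ and $\hat d_j$ be its empirical supervised and distillation losses. We have $\hat\phi_j\le\hat\ell_j$ because $1-v\le-\log v$. By (13) and Jensen's inequality, $\hat{\mathbb E}_{\rm re}\varphi_i\le\sum_jV_{ij}(\kappa\hat d_j)^{1/2}$.

Put $y_j:=\mathbb E\hat d_j$. Assumption 7 gives $\rho\,\mathbb E\hat\ell_j+qy_j\le\mathcal L_j$, so $y_j\le\mathcal L_j/q$. A second use of Jensen's inequality yields

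$$\mathbb E\Big[\hat{\mathbb E}_{\rm re}\varphi_i+\sum_jU_{ij}\hat\phi_j\Big]\le\sum_j\Big(U_{ij}\frac{\mathcal L_j-qy_j}\rho+V_{ij}\sqrt{\kappa y_j}\Big)\le\sum_j\Omega_{ij}.$$

Combining this with (14) and the bound on $\Xi_i$ proves (4). □

#### B.5.2 Proof of Corollary 1

For $P=\rho I$ we have $Z=Z_\rho=Y(I+qW)$, $U=\rho Z$, $V=qZ$, $Z\mathbf 1=\mathbf 1/\rho$ and $u_i\le q$. We compare the terms in three groups.

*Losses and complexities.* Since $\sqrt{\kappa y}-y\le\kappa/4$ and $q\kappa/4\le r$, we have $\Omega_{ij}\le Z_{ij}(\mathcal L_j+r)$. Theorems 1 and 3 give $\sum_j\hat s_j\le N\Phi_{\boldsymbol K}(Q)$. Also, $u_i\le q/\rho$. Hence $\sum_j(\Omega_{ij}+2U_{ij}\Re_j)+\min\{u_i,2\Re_i^{\rm re}\}$ is at most the sum of the first, third and fourth terms of (5).

*Sampling.* We have $U=Y\rho(I+qW)$ and $u_i\le q/\rho=\sum_lY_{il}\,q(1+q)$. Since $Y$ is nonnegative, Minkowski's inequality bounds the last term of (4) by $[YB^{\rm s}]_i$.

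*Discrepancies.* Let $\bar A_j:=\sum_kw_{jk}A_{jk}$. Apply row $i$ of (12) to the vector $(A_{ik})_k$. The triangle inequality gives

$$\sum_jU_{ij}A_{ij}=\sum_jV_{ij}\sum_kw_{jk}(A_{ik}-A_{ij})\le[V\bar A]_i=[Y(q\bar A+q^2W\bar A)]_i.$$

It also gives $b\preceq\bar A+Wb$ and $[W\bar A]_l\le\bar A_l+\sum_{j,k}w_{lj}w_{jk}A_{lk}$. Since $Y-I$ is nonnegative,

$$u_ib_i+\sum_jU_{ij}A_{ij}\le[Y(2q\bar A+qWb+q^2W\bar A)]_i\le[YB^{\rm d}]_i.$$

Adding the three comparisons completes the proof. □
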